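# Minimax Optimal Offline Reinforcement Learning for Concave Utilities and Convex Constraints with Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-criteria reinforcement learning, the agent receives a $d$-dimensional reward and maximizes a concave utility of its expected return, possibly under convex constraints. In this paper, we determine the offline sample complexity of this problem in discounted MDPs with $S$ states and effective horizon $H=1/(1-\gamma)$. We propose capped flow matching with entropy regularization (CAFE) and prove that it finds an $\varepsilon$-optimal policy from $\widetilde{\mathcal O}\big(H^3(C_1+\min\{d,S\}C_\infty)/\varepsilon^2\big)$ transitions. Here $C_1$ and $C_\infty$ are the sum and the maximum of the density ratios between one optimal policy and the data. The cost of having many criteria is therefore added to the single-reward cost $H^3C_1/\varepsilon^2$, whereas a union bound multiplies it. Satisfying the constraints exactly costs a further factor $\varphi^{-2}$, where $\varphi$ is the normalized Slater margin. We prove lower bounds that match both results up to logarithmic factors. For constrained MDPs with $A$ actions, $I$ constraints and concentrability $C^*$, the minimax sample complexity is $\widetilde\Theta\big(\min\{SA,S+I\}C^*H^3/(\varphi^2\varepsilon^2)\big)$, which closes the horizon gap left by Chen, Zhang and Wen (2022).

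## 1 Introduction

Many tasks in reinforcement learning (RL) cannot be described by one reward function. A constrained Markov decision process (CMDP) maximizes one return while keeping several others above given thresholds (Altman, 1999). Apprenticeship learning matches a vector of feature expectations (Abbeel and Ng, 2004). A convex MDP optimizes a function of the entire occupancy measure (Hazan et al., 2019; Zahavy et al., 2021). In each case the objective is a concave function of a vector-valued return.

Such tasks are common where experimentation is unsafe, so the agent often has to learn from a fixed dataset that covers only some policies. For one reward this offline problem is well understood. With $S$ states, effective horizon $H$ and single-policy concentrability $C^*$, the minimax sample complexity is $\widetilde\Theta(SC^*H^3/\varepsilon^2)$ (Rashidinejad et al., 2021; Li et al., 2024).

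Much less is known for several criteria. For CMDPs with $I$ constraints, Chen et al. (2022) prove the bounds

$$
\Omega\Big(\frac{\min\{SA,S+I\}\,C^*H^3}{\varepsilon^2}\Big)
\qquad\text{and}\qquad
\widetilde{\mathcal O}\Big(\frac{\min\{SA,S+I\}\,C^*H^4}{\varphi^2\varepsilon^2}\Big).
\tag{1.1}
$$

To our knowledge this gap has remained open, and no minimax rate is known for general concave utilities. There are three obstacles. (i) The scalar reward that exposes the error of the learned policy depends on the data, and a union bound over such rewards multiplies the sample size by $\min\{d,S\}$. (ii) The optimal policy is randomized and is not optimal for any individual criterion, so leave-one-out arguments for optimal value functions do not apply directly. (iii) The optimal power of $H$ calls for variance-dependent error bounds, and these are not convex in the occupancy measure.

This leads to the following question:

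> *How many offline transitions are necessary and sufficient to optimize a concave utility of $d$ criteria under single-policy coverage?*

We answer it with CAFE. The algorithm first learns a convex set of return vectors from flows in the empirical MDP, whose density ratios are capped both in sum and in maximum. It then selects a target in this set and matches it with an entropy-regularized flow. The caps are tuned so that at most $\min\{d,S\}$ of the individual ones can be active. As a result, the samples at any $\min\{d,S\}$ state-action pairs influence the relevant value functions through only $\mathcal O(\min\{d,S\})$ real numbers. This gives a joint bound on the largest estimation errors, which is exactly what a capped flow requires.

**Contribution.** Our contribution has three parts.

- We prove that CAFE needs $\widetilde{\mathcal O}(H^3(C_1+\min\{d,S\}C_\infty)/\varepsilon^2)$ samples for every $\varepsilon\in(0,H]$. With $\varphi^{-2}$ times as many samples, it also satisfies convex constraints exactly. The guarantee holds simultaneously for all utilities and constraints. The algorithm knows neither the coverage coefficients nor $\varphi$, and it solves $\mathcal O(\log N)$ convex programs on $N$ samples.
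- We prove that both terms and the factor $\varphi^{-2}$ are necessary, up to logarithmic factors, in the worst case over the norm on the rewards.
- For CMDPs, we remove a factor $H$ from the upper bound in (1.1) and add the factor $\varphi^{-2}$ to the lower bound. The two then agree in all parameters up to logarithmic factors.

**Related Works.** The closest work is that of Chen et al. (2022). They introduce the restriction of both the sum and the maximum of the density ratios, and they optimize over the restricted set by a one-pass primal-dual method. We use the same two restrictions, in a different proportion and in a model-based algorithm. Ozdaglar et al. (2022) analyze offline linear programs with relaxed flow constraints. Liu et al. (2021) truncate a penalized empirical Bellman backup at zero and play it against a linear reward class for offline imitation. Our stop action is the primal form of such a truncation. Le et al. (2019) and Hong et al. (2024) study offline CMDPs with function approximation, without minimax horizon dependence.

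With a generative model and one constraint, Vaswani et al. (2022) obtain the minimax rate, including the Slater factor. See Liu et al. (2026) for the online setting. For vector rewards, the online bounds of Wu et al. (2021), Yu et al. (2021) and Miryoosefi and Jin (2022) contain $\min\{d,S\}$ as a multiplicative factor. Yin and Wang (2021) study reward-free offline RL under uniform coverage.

Our analysis uses the total-variance argument of Azar et al. (2013) and the duality of entropy-regularized MDPs (Neu et al., 2017). It extends the absorbing-state argument of Agarwal et al. (2020) and Li et al. (2020) from one state-action pair to sets of pairs.

**Notations.** We write $[k]=\{1,\dots,k\}$ and $z=(s,a)$. We write $\langle q,g\rangle=\sum_z q(z)g(z)$ and $|q|=\sum_z q(z)$ for nonnegative $q$, and similarly for functions on states. Inside an inner product, all operations on functions are entrywise. A function $f$ on states is extended to pairs by $f(s,a)=f(s)$. The mean and variance of $f$ under $P(\cdot\mid z)$ are $(Pf)(z)$ and $(\mathrm{Var}f)(z)$. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

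## 2 Preliminary

In this section, we define MDPs with vector rewards, the offline problem, and the coverage coefficients.

### 2.1 Markov Decision Process with Vector Rewards

We consider an MDP $(\mathcal S,\mathcal A,P,r,\rho,\gamma)$ with $S$ states, $A$ actions, a known initial distribution $\rho$, and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$ and assume that $r(z)\in\mathbb R^d$ satisfies $\|r(z)\|\le1$. Policies are stationary and may be randomized. The occupancy measure and the return of a policy $\pi$ are

$$
q^\pi(z)=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi\big((s_t,a_t)=z\big),\qquad J(\pi)=\sum_z q^\pi(z)r(z).
$$

Hence $|q^\pi|=H$ and $\|J(\pi)\|\le H$.

Let $W$ be the unit ball of the dual norm. For $w\in W$, define the scalar reward $r_w=(1+w^\top r)/2\in[0,1]$. The value of $\pi$ under $r_w$ is $(H+w^\top J(\pi))/2$.

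### 2.2 Offline Learning with Utilities and Constraints

Given concave $1$-Lipschitz functions $F,G:\mathbb R^d\to\mathbb R$, the goal is to solve

$$
\max_\pi\ F(J(\pi))\quad\text{subject to}\quad G(J(\pi))\ge0. \tag{2.1}
$$

The constraint may be absent. Several constraints are combined by taking their minimum.

A CMDP with $I$ constraints corresponds to $d=I+1$, the $\ell_\infty$ norm, $F(y)=y_0$ and $G(y)=\min_{i\in[I]}y_i$. A convex MDP corresponds to $d=SA$, the $\ell_1$ norm and one-hot rewards, so that $J(\pi)=q^\pi$.

**Assumption 2.1 (Offline Dataset).** The dataset consists of $N$ independent copies of $(z,R,s')$. Here $z\sim\mu$ for an unknown distribution $\mu$, and $s'\sim P(\cdot\mid z)$. The reward satisfies $\mathbb E[R\mid z]=r(z)$ and $\|R\|\le1$. Either $R=r(z)$ almost surely, or the norm is $\ell_\infty$.

### 2.3 Single-Policy Coverage

Throughout the paper, $m=\min\{d,S\}$. With the convention $0/0=0$, we define

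$$
C_1(\pi)=\sum_z\frac{q^\pi(z)}{H\mu(z)},\qquad
C_\infty(\pi)=\max_z\frac{q^\pi(z)}{H\mu(z)},\qquad
C(\pi)=C_1(\pi)+m\,C_\infty(\pi).
$$

The coefficient $C_\infty(\pi)\ge1$ is the usual single-policy concentrability. If $q^\pi$ is supported on $K$ pairs, then $C_\infty(\pi)\le C_1(\pi)\le KC_\infty(\pi)$.

## 3 Algorithm

We present **CA**pped **F**low matching with **E**ntropy regularization in Algorithm 1. For a confidence parameter $\xi\in(0,1)$ and a coverage level $\kappa$, we set

$$
\iota=200\log\frac{2dSAHN}{\xi},\qquad \beta_\kappa=H\sqrt{\iota\kappa},\qquad \tau=\frac1{NA}.
$$

> **Algorithm 1: CAFE**
>
> 1. **Input:** the dataset, the functions $F$ and $G$, and $\xi$.
> 2. For each $\kappa\in\{2^j/N:j=0,1,\dots\}$ with $\kappa\le1/\iota$, construct $\mathcal Q_\kappa$ and $\mathcal Y_\kappa$ by (3.2) and (3.4). *(Initial Construction)*
> 3. Choose $(\kappa,y)$ to maximize $F(y)-64\beta_\kappa$ subject to $y\in\mathcal Y_\kappa$ and $G(y)\ge64\beta_\kappa$. If there is no such pair, report failure and return any policy. *(Target Selection)*
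> 4. Solve (3.5) and **output** $\widehat\pi=\pi_{\kappa,y}$. *(Policy Extraction)*

### 3.1 Initial Construction Stage

Let $n(z)$ be the number of samples at $z$. Let $Z=\{z:n(z)\ge1\}$ and $\mathcal A_s=\{a:(s,a)\in Z\}$. For $z\in Z$, let $\widehat P(\cdot\mid z)$ and $\widehat r(z)$ be the empirical averages, and put $\widehat r_w=(1+w^\top\widehat r)/2\in[0,1]$. We use the smoothed initial distribution $\widetilde\rho=(1-1/N)\rho+\mathrm{Unif}(\mathcal S)/N$.

We add an action $\perp$, which stops the process and earns nothing. For $P'\in\{P,\widehat P\}$, we call $q\in\mathbb R_+^Z$ a *$P'$-flow* if, for every $s$,

$$
q(s,\perp):=\bar q(s)-\sum_{a\in\mathcal A_s}q(s,a)\ge0,
\qquad\text{where }\ \bar q(s)=\widetilde\rho(s)+\gamma\sum_{z\in Z}q(z)P'(s\mid z). \tag{3.1}
$$

The sums $|q|$ and $\langle q,\cdot\rangle$ run over $Z$ only. Summing (3.1) over $s$ gives $|q|\le H$, $|\bar q|\le H$ and $\sum_s q(s,\perp)\le1$.

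We say that $q$ is *$\kappa$-capped* if

$$
\sum_{z\in Z}\frac{q(z)}{n(z)}\le\kappa\qquad\text{and}\qquad\max_{z\in Z}\frac{q(z)}{n(z)}\le\frac\kappa m. \tag{3.2}
$$

We denote by $\mathcal Q_\kappa$ the polytope of $\kappa$-capped $\widehat P$-flows. It contains $q=0$, which stops immediately.

### 3.2 Target Selection Stage

We measure how far a flow falls short of a target $y\in\mathbb R^d$ by the worst scalar reward:

$$
L(q,y)=\max_{w\in W}\Big\{\frac{H+w^\top y}2-\langle q,\widehat r_w\rangle\Big\}
=\frac12\Big(H-|q|+\Big\|y-\sum_{z\in Z} q(z)\widehat r(z)\Big\|\Big). \tag{3.3}
$$

This quantity charges both for the mismatch and for the stopped mass. The learned return set is

$$
\mathcal Y_\kappa=\Big\{y\in\mathbb R^d:\ \min_{q\in\mathcal Q_\kappa}L(q,y)\le22\beta_\kappa\Big\}. \tag{3.4}
$$

Since $L$ is jointly convex, $\mathcal Y_\kappa$ is convex and compact. For each $\kappa$, Line 3 is a convex program in $(q,y)$.

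### 3.3 Policy Extraction Stage

The conditional entropy of a $\widehat P$-flow is

$$
\mathrm{Ent}(q)=\sum_s\ \sum_{a\in\mathcal A_s\cup\{\perp\}}q(s,a)\log\frac{\bar q(s)}{q(s,a)}.
$$

It is concave in $q$, and $0\le\tau\,\mathrm{Ent}(q)\le\tau H\log(A+1)\le H/N$. We solve the convex program

$$
\widehat q\in\operatorname*{argmin}_{q\in\mathcal Q_\kappa}\ \big\{L(q,y)-\tau\,\mathrm{Ent}(q)\big\}. \tag{3.5}
$$

Let $\bar\pi(\cdot\mid s)$ be the distribution on $\mathcal A_s\cup\{\perp\}$ proportional to $\widehat q(s,\cdot)$. It is defined at every state because $\widetilde\rho>0$. The policy $\pi_{\kappa,y}$ samples from $\bar\pi$ and replaces $\perp$ by a uniformly random action. We analyze exact solutions of the convex programs.

The entropy term is too small to affect the value of (3.5) appreciably. Its role is to make $\bar\pi$ a Lipschitz function of a few dual variables.

## 4 Main Results

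In this section, we state the guarantees for CAFE in §4.1 and the matching lower bounds in §4.2.

### 4.1 Analysis of CAFE

Our first theorem does not involve $F$ or $G$. It says that the learned set contains every covered return, and that each of its points can be approximately realized in the true MDP.

**Theorem 4.1 (Learned Return Set).** Under Assumption 2.1, there is an event $\mathcal E$ of probability at least $1-\xi$ on which the following holds for all $\kappa\in[1/N,1/\iota]$.

1. $J(\pi)\in\mathcal Y_\kappa$ for every policy $\pi$ with $C(\pi)\le N\kappa/(4H)$.
2. $\|J(\pi_{\kappa,y})-y\|\le64\beta_\kappa$ for every $y\in\mathcal Y_\kappa$.

*Proof.* See §5.1. ∎

**Theorem 4.2 (Optimality Gap of CAFE).** Let $\varepsilon_N(C)=182\sqrt{\iota H^3C/N}$. On $\mathcal E$, the following holds simultaneously for all $F$ and $G$.

1. Without a constraint, every policy $\pi$ satisfies
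$$F(J(\pi))-F(J(\widehat\pi))\le\varepsilon_N(C(\pi)).$$
2. With a constraint, $G(J(\widehat\pi))\ge0$ unless Algorithm 1 reports failure. Suppose that $G(J(\pi))\ge0$ and $G(J(\pi^\circ))\ge\varphi H$ for some policies $\pi,\pi^\circ$ and some $\varphi\in(0,1]$. Let $C=\max\{C(\pi),C(\pi^\circ)\}$. If $\varepsilon_N(C)\le\varphi H$, then the algorithm does not report failure, and
$$F(J(\pi))-F(J(\widehat\pi))\le3\varepsilon_N(C)/\varphi.$$

*Proof.* See §5.2. ∎

Thus $\widetilde{\mathcal O}(H^3C/\varepsilon^2)$ samples suffice without a constraint, and $\widetilde{\mathcal O}(H^3C/(\varphi^2\varepsilon^2))$ suffice with one. Both statements hold for all $\varepsilon\in(0,H]$, with no additional burn-in term.

**Relationship with Single-Reward RL.** For a deterministic policy, the clipped coefficient of Li et al. (2024) is $C_{\rm clip}=\max_z\min\{q^\pi(z)/H,1/S\}/\mu(z)$. It satisfies $C_1\le C_{\rm clip}\sum_s\max\{1,Sq^\pi(s,\pi(s))/H\}\le2SC_{\rm clip}$. For $d=1$, Theorem 4.2 therefore recovers their rate $\widetilde{\mathcal O}(SC_{\rm clip}H^3/\varepsilon^2)$.

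**Additional Criteria Are Often Free.** If the comparator is supported on $\mathcal O(S)$ pairs, then $C(\pi)=\mathcal O(SC_\infty(\pi))$ for every $d$. The sample complexity is then $\widetilde{\mathcal O}(SC_\infty H^3/\varepsilon^2)$, as for a single reward. Taking one-hot rewards and linear $F$ gives this rate for all scalar reward functions at once, each with the concentrability of its own deterministic optimal policy. For a general convex MDP and an arbitrary comparator, the rate is $\widetilde{\mathcal O}(SAC_\infty H^3/\varepsilon^2)$.

### 4.2 Minimax Optimality

We say that $\pi$ is *$(c_1,c_\infty)$-covered* if $C_1(\pi)\le c_1$ and $C_\infty(\pi)\le c_\infty$.

**Theorem 4.3 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $S\ge4$, $A\ge2$, $\gamma\ge1/2$, $c_\infty\ge24$ and $\max\{c_\infty,m\}\le c_1\le SAc_\infty$. Let $0<\varepsilon\le cH/\log(2A)$, and define

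$$
N_0=\frac{c\,H^3(c_1+mc_\infty)}{\varepsilon^2\log(2A)}.
$$

1. If $N\le N_0$, then for every learner there is a norm and an unconstrained instance with a $(c_1,c_\infty)$-covered optimal policy on which, with probability at least $1/7$, the output is not $\varepsilon$-optimal.
2. Let $d\ge2$ and $0<\varphi\le1/6$. If $N\le N_0/\varphi^2$, then for every learner there is a norm and a constrained instance on which, with probability at least $1/7$, the output is infeasible or not $\varepsilon$-optimal. In this instance, an optimal policy and a policy $\pi^\circ$ with $G(J(\pi^\circ))\ge\varphi H$ are both $(c_1,c_\infty)$-covered. If $c_1\ge mc_\infty$, the instance is a CMDP with one constraint.

Both claims hold even if the learner knows $\mu$ and $r$.

*Proof.* See §6.1. ∎

When $c_1=c_\infty\ge S$ and $d\ge S$, Theorems 4.2 and 4.3 show that one concave utility, fixed in advance, can require $\widetilde\Omega(S)$ times as many samples as one scalar reward.

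**Corollary 4.4 (Offline CMDPs).** Let $K=\min\{SA,S+I\}$. Consider CMDPs with $I\ge1$ constraints in which an optimal policy and a policy with Slater margin $\varphi H$ are $(KC^*,C^*)$-covered. In the parameter range of Theorem 4.3, the minimax number of samples for finding an exactly feasible $\varepsilon$-optimal policy with probability $9/10$ is

$$
\widetilde\Theta\Big(\frac{\min\{SA,S+I\}\,C^*}{(1-\gamma)^3\varphi^2\varepsilon^2}\Big).
$$

*Proof.* Since $m\le S\le K$, both policies have $C(\cdot)\le2KC^*$, and Theorem 4.2 gives the upper bound. For the lower bound, apply Theorem 4.3 with $c_\infty=C^*$ and $c_1=KC^*\ge mc_\infty$, and repeat the constraint $I$ times. ∎

The coverage and Slater conditions in Corollary 4.4 are those of Chen et al. (2022). As in their work, the rewards and the constraint utilities may be unknown and noisy.

## 5 Proof Sketch: Analysis of CAFE

Only the proofs of the lemmas are deferred. Together with Appendix A, the argument is complete.

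### 5.1 Proof of Theorem 4.1

Fix $\kappa\in[1/N,1/\iota]$ and $y\in\mathbb R^d$. Write $\beta=\beta_\kappa$, and let $\widehat q$ and $\bar\pi$ be as in §3.3. We repeatedly use

$$
H\iota\kappa\le\beta,\qquad H/N\le\beta/10. \tag{5.1}
$$

For $Q\in\mathbb R^Z$, set $Q(s,\perp)=0$ and define the soft value and the soft policy by

$$
V_Q(s)=\tau\log\sum_{a\in\mathcal A_s\cup\{\perp\}}e^{Q(s,a)/\tau},\qquad
\pi_Q(a\mid s)=e^{(Q(s,a)-V_Q(s))/\tau}.
$$

The first lemma describes the solution of (3.5).

**Lemma 5.1 (Sparse Dual Solution).** There exist $\widehat w\in W$, $\lambda\ge0$ and $e\in\mathbb R_+^Z$, where $e$ has at most $m$ nonzero entries, with the following properties. Let $\Gamma=\lambda/n+e$, let $\widehat Q$ be the solution of $\widehat Q=\widehat r_{\widehat w}-\Gamma+\gamma\widehat PV_{\widehat Q}$, and let $\widehat V=V_{\widehat Q}$.

1. We have $\bar\pi=\pi_{\widehat Q}$ and $0\le\widehat V\le2H$. Also $\lambda\le B$ and $\|\widehat Q\|_\infty\le B$, where $B=3HNS$.
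2. Every $\kappa$-capped $q\in\mathbb R_+^Z$ satisfies
$$
L(\widehat q,y)\le\frac{H+\widehat w^\top y}2-\langle\widetilde\rho,\widehat V\rangle-\langle q,\Gamma\rangle+\frac HN.
$$

*Proof.* See Appendix A.1. ∎

For $v\in W$, let $U_v\in[0,H]^{\mathcal S}$ be the value function of $\bar\pi$ in the *true* MDP with reward $r_v$:

$$
U_v(s)=\sum_{a\in\mathcal A_s}\bar\pi(a\mid s)\,(r_v+\gamma PU_v)(s,a). \tag{5.2}
$$

Both $\widehat V$ and $U_v$ depend on the data. We control their estimation errors through the following notion.

**Definition 5.2 (Regular Function).** For $f\in[0,2H]^{\mathcal S}$ and $z\in Z$, let $X_z(f)$ be the least $x\ge0$ such that

$$
\big|(\widehat Pf-Pf)(z)\big|\le\sqrt{\frac{2x\,(\mathrm{Var}f)(z)}{n(z)}}+\frac{2Hx}{n(z)}.
$$

We call $f$ *regular* if $\sum_{z\in T}X_z(f)\le m\iota$ for every $T\subseteq Z$ with at most $m$ elements.

A union bound over scalar rewards would allow each $X_z(f)$ to be as large as $m\iota$. Regularity imposes this bound on the sum of the $m$ largest ones.

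**Lemma 5.3 (Leave-Many-Out Concentration).** There is an event $\mathcal E$ of probability at least $1-\xi$ on which:

1. $n(z)\ge N\mu(z)/2$ whenever $N\mu(z)\ge\iota$;
2. $\|\widehat r(z)-r(z)\|\le\sqrt{\iota/n(z)}$ for all $z\in Z$;
3. for all $\kappa\in[1/N,1/\iota]$, $y\in\mathbb R^d$ and $v\in W$, the functions $\widehat V$, $U_v$ and $U_v^2/H$ are regular.

*Proof.* See Appendix A.2. ∎

**Lemma 5.4 (Error along a Capped Flow).** On $\mathcal E$, let $q\in\mathbb R_+^Z$ be $\kappa$-capped with $|q|\le H$. For every regular $f$ and every $w\in W$,

$$
\gamma\big\langle q,|\widehat Pf-Pf|\big\rangle\le\sqrt{2\iota\kappa\,\gamma^2\langle q,\mathrm{Var}f\rangle}+2H\iota\kappa,
\qquad
\big|\langle q,\widehat r_w-r_w\rangle\big|\le\frac\beta2.
$$

*Proof.* See Appendix A.3. ∎

From now on we work on $\mathcal E$. We decompose the matching error as

$$
\|y-J(\pi_{\kappa,y})\|=\underbrace{\|y-J(\pi_{\kappa,y})\|-2L(\widehat q,y)}_{\text{(A)}}+\underbrace{2L(\widehat q,y)}_{\text{(B)}}. \tag{5.3}
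$$

**Upper Bound of Term (A) in (5.3).** Fix $v\in W$, and write $U=U_v$ and $q=\widehat q$. Multiplying (5.2) by $\bar q(s)$ and summing over $s$ gives $\langle\bar q,U\rangle=\langle q,r_v+\gamma PU\rangle$. By (3.1), the left-hand side equals $\langle\widetilde\rho,U\rangle+\gamma\langle q,\widehat PU\rangle$. Hence

$$
\langle\widetilde\rho,U\rangle=\langle q,r_v\rangle-\gamma\langle q,\widehat PU-PU\rangle. \tag{5.4}
$$

We next bound $\sigma^2=\gamma^2\langle q,\mathrm{Var}\,U\rangle$. By (3.1) and Jensen's inequality applied to (5.2),

$$
\gamma\langle q,\widehat PU^2\rangle\le\langle\bar q,U^2\rangle\le\big\langle q,(r_v+\gamma PU)^2\big\rangle\le\big\langle q,(\gamma PU)^2\big\rangle+2H^2.
$$

The last step uses $r_v(r_v+2\gamma PU)\le1+2\gamma H\le2H$ and $|q|\le H$. It follows that

$$
\sigma^2\le\gamma\langle q,PU^2\rangle-\big\langle q,(\gamma PU)^2\big\rangle\le2H^2+\gamma\big\langle q,|\widehat PU^2-PU^2|\big\rangle.
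$$

The map $x\mapsto x^2/H$ is $2$-Lipschitz on $[0,H]$, so $\mathrm{Var}(U^2/H)\le4\,\mathrm{Var}\,U$. Applying Lemma 5.4 to $U^2/H$ and using $\iota\kappa\le1$, we obtain

$$
\sigma^2\le2H^2+\sqrt8\,H\sigma+2H^2\le8H^2+\sigma^2/2.
$$

Thus $\sigma\le4H$. Lemma 5.4 applied to $U$ now bounds the last term of (5.4) in absolute value by $4\sqrt2\,\beta+2\beta\le8\beta$.

Since $r_v\ge0$, continuing is at least as good as stopping. So the value function of $\pi_{\kappa,y}$ under $r_v$ is at least $U$. Combining this with (5.4), Lemma 5.4, (5.1) and (3.3) gives

$$
\frac{H+v^\top J(\pi_{\kappa,y})}2\ge\langle\widetilde\rho,U\rangle-\frac HN\ge\langle\widehat q,\widehat r_v\rangle-9\beta\ge\frac{H+v^\top y}2-L(\widehat q,y)-9\beta.
$$

This holds for all $v\in W$, and therefore

$$
\text{(A)}\le18\beta. \tag{5.5}
$$

**Upper Bound of Term (B) in (5.3).** First suppose that $y\in\mathcal Y_\kappa$. The entropy term in (3.5) lies in $[0,\beta/10]$, so $L(\widehat q,y)\le22.1\beta$. Together with (5.5), this proves the second claim of the theorem.

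Now suppose that $y=J(\pi)$ with $C(\pi)\le N\kappa/(4H)$. We show that $L(\widehat q,y)\le22\beta$, which proves the first claim. We begin by removing the rarely sampled pairs from $q^\pi$.

**Lemma 5.5 (Truncated Comparator).** On $\mathcal E$, if $C(\pi)\le N\kappa/(4H)$, there is a $P$-flow $q^*\le q^\pi$ such that $2q^*$ is $\kappa$-capped and $|q^*|\ge H-\beta/2$.

*Proof.* See Appendix A.4. ∎

Let $\Delta=\widehat V-\widehat Q\ge0$. By the definition of $\widehat Q$,

$$
\widehat V-\gamma P\widehat V=\widehat r_{\widehat w}+\Delta-\Gamma+\gamma(\widehat P\widehat V-P\widehat V)\quad\text{on }Z. \tag{5.6}
$$

Define

$$
D=\langle q^*,\Delta+\Gamma\rangle,\qquad E=\gamma\big\langle q^*,|\widehat P\widehat V-P\widehat V|\big\rangle.
$$

Since $q^*$ is a $P$-flow and $\widehat V\ge0$, we have $\langle\widetilde\rho,\widehat V\rangle\ge\langle q^*,\widehat V-\gamma P\widehat V\rangle$. We apply Lemma 5.1 with $q=2q^*$ and use (5.6) to get

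$$
L(\widehat q,y)\le\underbrace{\langle q^\pi,r_{\widehat w}\rangle-\langle q^*,\widehat r_{\widehat w}\rangle}_{\text{(B1)}}+\underbrace{E-D}_{\text{(B2)}}+\frac HN. \tag{5.7}
$$

Lemmas 5.4 and 5.5 give $\text{(B1)}\le\beta/2+\beta/2=\beta$.

For (B2), the variance of $\widehat V$ along $q^*$ may be large, but only when $D+E$ is large. Indeed, by (3.1), $0\le\widehat V\le2H$ and (5.6),

$$
\begin{aligned}
\gamma^2\langle q^*,\mathrm{Var}\,\widehat V\rangle
&\le\gamma\langle q^*,P\widehat V^2\rangle-\big\langle q^*,(\gamma P\widehat V)^2\big\rangle\\
&\le\sum_sq^*(s,\perp)\widehat V(s)^2+\big\langle q^*,\widehat V^2-(\gamma P\widehat V)^2\big\rangle\\
&\le4H^2+4H\big\langle q^*,|\widehat V-\gamma P\widehat V|\big\rangle\\
&\le8H^2+4H(D+E).
\end{aligned}
$$

Lemma 5.4 applied to $\widehat V$, the inequality $\sqrt{ab}\le(a+b)/2$, and (5.1) yield

$$
E\le4\beta+\sqrt{8H\iota\kappa\,(D+E)}+2\beta\le10\beta+\frac{D+E}2.
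$$

Hence $\text{(B2)}\le20\beta$. By (5.7), $L(\widehat q,y)\le21.1\beta$, so $J(\pi)\in\mathcal Y_\kappa$. ∎

### 5.2 Proof of Theorem 4.2

We work on $\mathcal E$. If Line 3 selects $(\widehat\kappa,\widehat y)$, then Theorem 4.1 and the Lipschitz property give

$$
F(J(\widehat\pi))\ge F(\widehat y)-64\beta_{\widehat\kappa},\qquad G(J(\widehat\pi))\ge G(\widehat y)-64\beta_{\widehat\kappa}\ge0.
$$

It remains to exhibit a good candidate for Line 3. Given a finite $C$, let $\kappa$ be the smallest number of the form $2^j/N$ that is at least $4HC/N$. Then $\kappa\le8HC/N$, so $64\beta_\kappa\le\varepsilon_N(C)$.

For the first claim, take $C=C(\pi)$. If $\kappa>1/\iota$, then $\varepsilon_N(C)\ge2H$ and the claim is trivial. Otherwise $(\kappa,J(\pi))$ is a candidate by Theorem 4.1, and the claim follows.

For the second claim, $\varepsilon_N(C)\le\varphi H$ implies $\kappa\le1/\iota$ and $t:=64\beta_\kappa/(\varphi H)\le1$. Let $y=(1-t)J(\pi)+tJ(\pi^\circ)$. This point lies in the convex set $\mathcal Y_\kappa$. By concavity, $G(y)\ge t\varphi H=64\beta_\kappa$, so $(\kappa,y)$ is a candidate. Its objective value is at least

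$$
F(J(\pi))-2Ht-64\beta_\kappa\ge F(J(\pi))-3\varepsilon_N(C)/\varphi. \qquad\blacksquare
$$

## 6 Proof Sketch: Minimax Lower Bound

### 6.1 Proof of Theorem 4.3

We use two families of instances, one for each term. Each family is indexed by a uniformly random sign vector $v$, and only the transition kernel depends on $v$. The following lemma limits what the data reveal about $v$.

**Lemma 6.1 (Sign Estimation).** Suppose that, given $v$, the dataset $\mathbb D$ consists of $N$ independent observations with mass function $\nu(o)\big(1+\theta\sum_jv_j\chi_j(o)\big)$. Here $\nu$ is a fixed distribution, $\chi_j(o)\in\{0,\pm1\}$, at most one $\chi_j(o)$ is nonzero for each $o$, and $\nu(\chi_j=1)=\nu(\chi_j=-1)=p_0/2$. If

$$
0<\theta\le\frac1{16\log(2A)}\qquad\text{and}\qquad Np_0\theta^2\log(2A)\le\frac1{100}, \tag{6.1}
$$

then $\mathbb E\max_{j\in\mathcal J}\big|\mathbb E[v_j\mid\mathbb D]\big|\le1/2$ for every set $\mathcal J$ of at most $A$ indices.

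*Proof.* See Appendix B.1. ∎

In both families, each initial state returns to itself with probability $\gamma$ under every action. Otherwise it *exits* to an absorbing state. The discounted time spent in absorbing states is $\omega H$, where $\omega=\gamma/(1+\gamma)\in[1/3,1/2]$. Unused states are unreachable, and unused actions duplicate an existing action. Unspecified reward coordinates are zero. We set $\theta=48\varepsilon/H$.

Each absorbing state has two actions, called *plain* and *flagged*. If $d\ge2$, the last reward coordinate is the indicator of a flagged action, and the norm is $\max\{\sum_{i<d}|y_i|,|y_d|\}$. If $d=1$, the norm is the absolute value. The flags matter only for the second claim.

**Case 1: $c_1\ge mc_\infty$.** Let $K=c_1/c_\infty\in[1,SA]$, and put

$$
\ell=\min\{\lfloor K\rfloor,S-2\},\qquad k=\min\{\lfloor K/\ell\rfloor,\lfloor A/2\rfloor\}.
$$

Then $K/6\le\ell k\le K$. Indeed, either $k=\lfloor K/\ell\rfloor$, or $\ell=S-2$ and $k=\lfloor A/2\rfloor$.

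The initial distribution is uniform on $x_1,\dots,x_\ell$, and there are two absorbing states $+$ and $-$. At $x_i$, the actions are $(j,b)\in[k]\times\{\pm1\}$. Conditionally on an exit, action $(j,b)$ leads to $\pm$ with probability $(1\pm\theta bv_{ij})/2$. The first reward coordinate is the indicator of the state $+$, and $F(y)=y_1$.

The distribution $\mu$ puts mass $2/(c_\infty\ell k)$ on each of the $2\ell k$ initial pairs. The remaining mass is at least $1/2$, and it is divided equally among the four absorbing pairs.

Consider the optimal policy that is uniform on $\{(j,v_{ij}):j\in[k]\}$ at $x_i$. It uses $\ell k$ initial pairs, each with density ratio at most $c_\infty/2$. Its density ratios at the absorbing pairs sum to at most $8\omega\le4$. Hence it is $(c_1,c_\infty)$-covered, whichever flags it uses.

Lemma 6.1 applies with $\chi_{ij}=\pm b$ for an observed exit from $(x_i,(j,b))$ to $\pm$, and

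$$
p_0=\frac{4}{c_\infty\ell kH}\le\frac{24}{c_1H}.
$$

The suboptimality of the output is $\omega H\theta Y$, where

$$
Y=\frac1\ell\sum_{i,j,b}\widehat\pi(j,b\mid x_i)\,\frac{1-bv_{ij}}2\in[0,1].
$$

We condition on $\mathbb D$ and apply the lemma to the $k$ indices at each $x_i$. Under (6.1), this gives $\mathbb EY\ge1/4$.

**Case 2: $c_1<mc_\infty$.** Here $d\ge m\ge2$. Let

$$
k=\min\big\{d-1,\ \lfloor(S-1)/3\rfloor,\ \lfloor c_1/24\rfloor\big\}\ge m/48.
$$

The initial distribution puts mass $1/2$ on $x_0$ and $1/(2k)$ on each of $x_1,\dots,x_k$. The absorbing states are $(j,b)\in[k]\times\{\pm1\}$, and the $j$-th reward coordinate at $(j,b)$ equals $b$.

The state $x_0$ has one action. Conditionally on an exit, it leads to $(j,b)$ with probability $(1+\theta bv_j)/(2k)$. For $j\ge1$, the state $x_j$ has actions $b=\pm1$, and action $b$ exits to $(j,-b)$. Writing $u_j=\pi(+1\mid x_j)-\pi(-1\mid x_j)$, we have

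$$
J_j(\pi)=\frac{\omega H}{2k}(\theta v_j-u_j).
$$

Let $F(y)=-\sum_{j\le k}|y_j|$. The optimal value is $0$, attained at $u_j=\theta v_j$. The agent thus has to cancel $k$ unknown biases, all of which arise at a single state-action pair.

The distribution $\mu$ puts mass $1/c_\infty$ on the pair at $x_0$. The remaining mass is divided equally among the other $6k$ pairs, so each receives at least $1/(12k)$. Under an optimal policy, the density ratio at $x_0$ is at most $c_\infty/2$. Every other pair has $q^\pi(z)/H\le1/(2k)$, so its density ratio is at most $6$. These other ratios sum to at most $12k\le c_1/2$. Hence the policy is $(c_1,c_\infty)$-covered, whichever flags it uses.

Lemma 6.1 applies with $\chi_j=b$ for an observed exit from $x_0$ to $(j,b)$, and

$$
p_0=\frac1{c_\infty kH}\le\frac{48}{mc_\infty H}.
$$

Let $Y$ be the fraction of indices $j$ for which the output has $\mathrm{sign}(u_j)\ne v_j$, with $\mathrm{sign}(0)=1$. The suboptimality is at least $\omega H\theta Y/2$. Under (6.1), the lemma applied to single indices gives $\mathbb EY\ge1/4$.

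**The Unconstrained Claim.** In both cases $p_0\le96/(H(c_1+mc_\infty))$. So (6.1) holds when $N\le N_0$ and $c$ is small enough. Since $Y\in[0,1]$ and $\mathbb EY\ge1/4$, we have $\mathbb P(Y>1/8)\ge1/7$. On this event the suboptimality exceeds $\omega H\theta/16\ge\varepsilon$. The probability is an average over $v$, so some fixed $v$ attains it.

**The Constrained Claim.** We use the same families with $\varepsilon$ replaced by $6\varphi\varepsilon$. The optimal value $F^*$ of $F$ does not depend on $v$. Consider the problem

$$
\max_\pi\ -J_d(\pi)\quad\text{subject to}\quad G(J(\pi))\ge0,\qquad\text{where }\ G(y)=\frac{F(y)-F^*+6\varphi y_d}2.
$$

The function $G$ is concave and $1$-Lipschitz. The $F$-optimal policy with plain actions is feasible and attains the best possible objective value $0$. With flagged actions, it has $G=3\varphi\omega H\ge\varphi H$. Both policies are $(c_1,c_\infty)$-covered.

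A feasible $\varepsilon$-optimal output has $J_d(\widehat\pi)\le\varepsilon$, and hence $F(J(\widehat\pi))\ge F^*-6\varphi\varepsilon$. By the unconstrained claim, with $c$ reduced by a factor of $36$, this fails with probability at least $1/7$ when $N\le N_0/\varphi^2$.

In Case 1, $G(J(\pi))$ is the return of the scalar reward $(r_1-F^*/H+6\varphi r_d)/2\in[-1,1]$, where $r_1$ and $r_d$ are coordinates of $r$. The instance is then a CMDP with one constraint. ∎

## 7 Conclusion

We have studied offline RL with concave utilities and convex constraints under single-policy coverage. Up to logarithmic factors, the minimax sample complexity is $H^3(C_1+\min\{d,S\}C_\infty)/\varepsilon^2$, and exact feasibility multiplies it by $\varphi^{-2}$. CAFE attains these rates by convex programming, and it closes the gap between the known bounds for offline CMDPs. Our lower bound for the term $\min\{d,S\}C_\infty$ uses an $\ell_1$-type norm. Whether this term can be reduced for particular norms, such as $\ell_2$ or $\ell_\infty$, in the regime where it exceeds $C_1$ remains open.

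## A Proofs of Supporting Lemmas: Analysis of CAFE

### A.1 Proof of Lemma 5.1

The function

$$
\Phi(q,w)=\langle q,\widehat r_w\rangle-\frac{H+w^\top y}2+\tau\,\mathrm{Ent}(q)
$$

is continuous, concave in $q$ and affine in $w$ on the compact convex set $\mathcal Q_\kappa\times W$. By (3.5), $\widehat q$ maximizes $\min_w\Phi(q,w)$. The minimax theorem gives $\widehat w$ such that $(\widehat q,\widehat w)$ is a saddle point. In particular, $\widehat w$ attains the maximum in $L(\widehat q,y)$, and $\widehat q$ maximizes $\Phi(\cdot,\widehat w)$ over $\mathcal Q_\kappa$.

The flow $q=0$ satisfies the constraints $\sum_zq(z)/n(z)\le\kappa$ and $q(z)\le\kappa n(z)/m$ strictly. So there are Lagrange multipliers $\lambda\ge0$ and $e\ge0$ for these constraints, with complementary slackness, such that $\widehat q$ maximizes

$$
\Psi(q)=\langle q,\widehat r_{\widehat w}-\Gamma\rangle+\tau\,\mathrm{Ent}(q)
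$$

over all $\widehat P$-flows.

If $e(z)>0$, then $\widehat q(z)/n(z)=\kappa/m$. These ratios sum to at most $\kappa$, so $e$ has at most $m$ nonzero entries. Complementary slackness also gives, for every $\kappa$-capped $q$,

$$
\langle q,\Gamma\rangle\le\lambda\kappa+\frac\kappa m\langle e,n\rangle=\langle\widehat q,\Gamma\rangle. \tag{A.1}
$$

The map $Q\mapsto V_Q$ is $1$-Lipschitz in the sup norm, so $\widehat Q$ is the unique fixed point of a $\gamma$-contraction. For any $\widehat P$-flow $q$, (3.1) gives

$$
\langle\bar q,\widehat V\rangle-\langle q,\widehat Q\rangle=\langle\widetilde\rho,\widehat V\rangle-\langle q,\widehat r_{\widehat w}-\Gamma\rangle.
$$

Since $\tau\log\pi_{\widehat Q}=\widehat Q-\widehat V$, this can be rewritten as

$$
\Psi(q)=\langle\widetilde\rho,\widehat V\rangle-\tau\sum_s\bar q(s)\,D_{\rm KL}\Big(\frac{q(s,\cdot)}{\bar q(s)}\,\Big\|\,\pi_{\widehat Q}(\cdot\mid s)\Big).
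$$

The flow generated by $\pi_{\widehat Q}$ makes every divergence zero, and $\bar q(s)\ge\widetilde\rho(s)>0$ for every flow. Therefore $\bar\pi=\pi_{\widehat Q}$ and

$$
\langle\widehat q,\widehat r_{\widehat w}\rangle+\tau\,\mathrm{Ent}(\widehat q)=\langle\widetilde\rho,\widehat V\rangle+\langle\widehat q,\Gamma\rangle. \tag{A.2}
$$

The second claim follows from (A.1), (A.2) and $\tau\,\mathrm{Ent}(\widehat q)\le H/N$.

It remains to check the bounds. The stop action gives $\widehat V\ge0$. Also $\max\widehat V\le1+\gamma\max\widehat V+\tau\log(A+1)$, so $\widehat V\le2H$. By (A.2), $\langle\widehat q,\Gamma\rangle\le2H$. Then (A.1) gives $\lambda+e(z)\le2Hm/\kappa\le2HNS$ for every $z$. Hence $\lambda\le B$ and $-B\le\widehat Q\le1+2H\le B$. ∎

### A.2 Proof of Lemma 5.3

Let $\Lambda=\iota/200\ge\log2$. By the Chernoff bound, the first claim fails with probability at most $SAe^{-\iota/8}\le\xi/4$.

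For the other claims, we condition on the sampled pairs $z_1,\dots,z_N$. The counts are then fixed, and the outcomes $(R,s')$ of different samples are independent. The second claim is trivial for deterministic rewards. For the $\ell_\infty$ norm, Hoeffding's inequality bounds its failure probability by $2dSAe^{-\iota/2}\le\xi/4$. We prove the third claim in three steps.

**Leave-Many-Out Classes.** For each $T\subseteq Z$ with at most $2m$ elements, we define a class $\mathcal F_T\subseteq[0,2H]^{\mathcal S}$ that does not depend on the outcomes at the pairs in $T$. If $m=S$, let $\mathcal F_T=[0,2H]^{\mathcal S}$.

If $m=d<S$, consider parameters

$$
\vartheta=(w,v,\lambda',x)\in W\times W\times[0,B]\times[-B,B]^T.
$$

Let $Q^\vartheta$ be the unique solution of

$$
Q(z)=\begin{cases}x(z),&z\in T,\\ \widehat r_w(z)-\lambda'/n(z)+\gamma(\widehat PV_Q)(z),&z\in Z\setminus T.\end{cases} \tag{A.3}
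$$

Let $U^\vartheta$ solve (5.2) with the policy $\pi_{Q^\vartheta}$ and the reward $r_v$. The class $\mathcal F_T$ consists of the functions $\min\{V_{Q^\vartheta},2H\}$, $U^\vartheta$ and $(U^\vartheta)^2/H$, over all $\vartheta$. For fixed $\vartheta$, none of them uses an outcome at a pair in $T$.

Suppose that $T$ contains the support of $e$. By Lemma 5.1, $\vartheta=(\widehat w,v,\lambda,\widehat Q|_T)$ is an admissible parameter, and $\widehat Q$ solves (A.3) for it. So in both cases

$$
\widehat V,\ U_v,\ U_v^2/H\in\mathcal F_T\qquad\text{whenever }\ \mathrm{supp}(e)\subseteq T. \tag{A.4}
$$

**Covering.** Suppose that $m=d<S$. Change $w$ and $v$ by at most $\eta$ in the dual norm, and change $\lambda'$ and each $x(z)$ by at most $\eta$. By contraction, $Q^\vartheta$ and $V_{Q^\vartheta}$ change by at most $2H\eta$ in the sup norm. The soft policy changes by at most $4H\eta/\tau$ in $\ell_1$ at each state. Hence $U^\vartheta$ changes by at most

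$$
H\big(\eta/2+H\cdot4H\eta/\tau\big)\le5H^3\eta/\tau,
$$

and $(U^\vartheta)^2/H$ changes by at most twice this amount.

We take $\eta=\tau/(10H^3N)$ and a deterministic $\eta$-net of the parameters. Since $W$ has an $\eta$-net of size $(3/\eta)^d$, the parameter net has size at most

$$
(3B/\eta)^{2d+1+2m}\le(90H^4N^3SA)^{5m}\le e^{35m\Lambda}.
$$

This yields a $(1/N)$-cover of $\mathcal F_T$ in the sup norm with at most $3e^{35m\Lambda}$ functions. Each of them is independent of the outcomes at $T$. If $m=S$, a grid with at most $(2HN+1)^S\le e^{2m\Lambda}$ points has the same properties.

We also need to transfer $X_z$ from the cover to the class. Let $\|f-f'\|_\infty\le1/N\le1/n(z)$ and $t=X_z(f')$. The standard deviations of $f$ and $f'$ differ by at most $1/n(z)$, so

$$
\big|(\widehat Pf-Pf)(z)\big|\le\sqrt{\frac{2t\,(\mathrm{Var}f)(z)}{n(z)}}+\frac{\sqrt{2t}+2Ht+2}{n(z)}.
$$

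Since $\sqrt{2t}\le t+1/2$, the last numerator is at most $2H(2t+2)$. Therefore

$$
X_z(f)\le2X_z(f')+2. \tag{A.5}
$$

**Joint Concentration.** Fix $T$ and a function $f'$ in the cover of $\mathcal F_T$, and condition on the outcomes outside $T$. The variables $X_z(f')$, $z\in T$, are then independent. Bernstein's inequality gives $\mathbb P(X_z(f')>t)\le2e^{-t}$, and hence $\mathbb E\,e^{X_z(f')/2}\le3$. By Markov's inequality,

$$
\mathbb P\Big(\sum_{z\in T}X_z(f')>90m\Lambda\Big)\le3^{2m}e^{-45m\Lambda}.
$$

There are at most $(SA+1)^{2m}\le e^{2m\Lambda}$ sets $T$, and $3\le e^{2\Lambda}$. A union bound over $T$ and $f'$ therefore has total probability at most $e^{-2m\Lambda}\le\xi/4$. Outside this event, (A.5) gives

$$
\sum_{z\in T}X_z(f)\le180m\Lambda+4m\le m\iota\qquad\text{for all such }T\text{ and all }f\in\mathcal F_T. \tag{A.6}
$$

The event in (A.6) does not depend on $\kappa$, $y$ or $v$. Given $T'\subseteq Z$ with at most $m$ elements, take $T=T'\cup\mathrm{supp}(e)$, which has at most $2m$ elements. By (A.4), (A.6) and $X_z\ge0$, the three functions are regular. The total failure probability is at most $3\xi/4$. ∎

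### A.3 Proof of Lemma 5.4

By (3.2), the weights $p(z)=mq(z)/(\kappa n(z))$ lie in $[0,1]$ and sum to at most $m$. So $\sum_zp(z)X_z(f)$ is at most the sum of the $m$ largest values of $X_z(f)$. By regularity,

$$
\sum_{z\in Z}\frac{q(z)X_z(f)}{n(z)}\le\iota\kappa.
$$

Definition 5.2 and the Cauchy–Schwarz inequality give

$$
\big\langle q,|\widehat Pf-Pf|\big\rangle\le\sqrt{2\iota\kappa\,\langle q,\mathrm{Var}f\rangle}+2H\iota\kappa.
$$

Multiplying by $\gamma\le1$ proves the first bound. For the second, Lemma 5.3 and the Cauchy–Schwarz inequality give

$$
\big|\langle q,\widehat r_w-r_w\rangle\big|\le\frac12\sum_{z\in Z}q(z)\sqrt{\frac\iota{n(z)}}\le\frac12\sqrt{\iota\kappa H}\le\frac\beta2. \qquad\blacksquare
$$

### A.4 Proof of Lemma 5.5

Call a pair $z$ *rare* if $N\mu(z)<\iota$. Consider the following process in the true MDP, started from $\widetilde\rho$. On the uniform component of $\widetilde\rho$, which has probability $1/N$, it stops immediately. Otherwise it follows $\pi$ and stops just before it would first use a rare pair. Let $q^*$ be its discounted occupancy measure.

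On $\mathcal E$, every pair that is not rare belongs to $Z$. So $q^*$ is a $P$-flow, and $q^*\le q^\pi$. On the support of $q^*$,

$$
\frac{2q^*(z)}{n(z)}\le\frac{4H}N\cdot\frac{q^\pi(z)}{H\mu(z)}.
$$

Since $C_1(\pi)+mC_\infty(\pi)\le N\kappa/(4H)$, the vector $2q^*$ is $\kappa$-capped.

Stopping at time $t$ removes discounted mass $\gamma^tH$. Therefore

$$
H-|q^*|\le\frac HN+H\sum_{z\text{ rare}}q^\pi(z)\le\frac HN+H\cdot\frac{\iota HC_1(\pi)}N\le\frac HN+\frac{H\iota\kappa}4\le\frac\beta2,
$$

where the last step uses (5.1). ∎

## B Proofs of Supporting Lemmas: Minimax Lower Bound

### B.1 Proof of Lemma 6.1

Let $\Sigma_j=\sum_{o\in\mathbb D}\chi_j(o)$. Each observation involves at most one coordinate of $v$, so the likelihood factorizes over the coordinates. Hence

$$
\big|\mathbb E[v_j\mid\mathbb D]\big|=\big|\tanh(\Sigma_j\operatorname{artanh}\theta)\big|\le2\theta|\Sigma_j|.
$$

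Given $v$, each observation has $\chi_j=\pm1$ with probability $p_0(1\pm\theta v_j)/2$. For $|t|\le1$, it follows that

$$
\mathbb E\big[e^{t\Sigma_j}\mid v\big]=\big(1+p_0(\cosh t-1+\theta v_j\sinh t)\big)^N\le\exp\big(Np_0(t^2+2\theta|t|)\big).
$$

For $t\in(0,1]$, Jensen's inequality and a sum over the at most $2A$ variables $\pm\Sigma_j$ give

$$
\mathbb E\max_{j\in\mathcal J}|\Sigma_j|\le\frac{\log(2A)}t+Np_0(t+2\theta).
$$

We take $t=16\theta\log(2A)\le1$. Since $\log(2A)\ge1$, condition (6.1) yields

$$
\mathbb E\max_{j\in\mathcal J}\big|\mathbb E[v_j\mid\mathbb D]\big|\le\frac18+36Np_0\theta^2\log(2A)\le\frac12. \qquad\blacksquare
$$
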